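# Global Convergence of the Information Bottleneck Iteration with Side Information from a Wide Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vera, Rey Vega and Piantanida proposed a Blahut–Arimoto iteration for the Information Bottleneck with side information. Their convergence theorem assumes that the optimum is unique, that it shares a component of a superlevel set with the initial point, and that the objective is concave on this component. We show that a large representation alphabet replaces all three assumptions. For every finite source and every nontrivial tradeoff parameter, the unmodified iteration, started from a random encoder with $m$ letters, converges to an exact global maximizer with probability at least $1-Ce^{-cm}$. Its error after $n$ steps is $o(1/n)$, uniformly in $m$. Zero probabilities and multiple optima are allowed, and an explicit deterministic start also succeeds. A binary example shows that the exponential order of the failure probability is optimal. On a family of problems with $L$ tasks, $\Theta(\log L)$ letters are necessary and sufficient for a random start, whereas a fixed alphabet needs exponentially many restarts.

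## I. Introduction

A representation shared by several prediction tasks should keep the information that the tasks need and little else. The Information Bottleneck (IB) method [1] expresses this requirement as a tradeoff between two mutual informations. Vera, Rey Vega and Piantanida [2] applied it to multi-task learning by giving the task index to the decoder as side information, and derived an alternating algorithm for the resulting problem.

The problem is not convex. Unlike the algorithms of Blahut [3] and Arimoto [4], the iteration can converge to a suboptimal encoder. This paper asks whether the two choices left to the user, the representation alphabet and the initial encoder, are enough to reach the global optimum on an arbitrary source.

### A. Related work

Theorem 1 of [2], which builds on Gowtham and Thangaraj [5], gives convergence of the values and the encoders to the optimum. Appendix D of [2] adds an $O(1/n)$ rate. Besides an initial encoder of full support, these results require that:

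- the maximizer is unique;
- it lies in the same path-connected component of a superlevel set as the initial encoder;
- the objective is concave on that component.

Later work on non-convex problems of this kind establishes convergence to stationary points. Huang and El Gamal [6] analyze an ADMM solver for the IB. Chen, Fan and So [7] give a framework for iterate convergence of Bregman proximal methods. Salek and Hayashi [8] prove convergence of a multiplicative iteration for strictly positive wiretap channels, and global optimality in a convex special case. The global IB value has an envelope description due to Witsenhausen and Wyner [9], and Bruno and Vaccaro [10] show that computing it is NP-hard.

Our strategy comes from the study of overparameterized gradient methods. Chizat and Bach [11] showed that a homogeneous gradient flow with a continuum of well-spread particles is globally optimal, provided that it converges. Their proof preserves the spread by a topological argument, and then finds a region where mass would grow without bound near a suboptimal limit. We follow this plan.

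The closest result to ours is that of Wang *et al.* [12], who prove both convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. They obtain a gradient inequality for measures from finitely supported representatives with matching moments, a device that we also use. Our integration along a curve of least slope is the talweg argument of Kurdyka [13] and Bolte *et al.* [14].

These results do not apply to the iteration of [2]. It has no step size to reduce, it enforces a normalization constraint for each input symbol, and the gradient of its objective is in general unbounded near the boundary of the simplex. A well-spread initial condition comes arbitrarily close to that boundary.

### B. Our contribution

We prove both conclusions of [2, Theorem 1] with no assumption on the shape of the objective. We require instead a large finite alphabet and a standard random initialization. The limit is exactly optimal, and the rate improves from $O(1/n)$ to $o(1/n)$, uniformly in the alphabet size. The constants depend on the source and are not explicit, so we make no claim of polynomial running time.

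Three properties of the iteration make this possible. Each letter obeys its own ascent inequality. The update acts surjectively on posterior distributions. Finally, the relative entropy between consecutive encoders satisfies a Łojasiewicz-type inequality up to the boundary, for all alphabets at once.

Section II states the main result and Section III proves it. Section IV gives a version that is uniform over sources, together with lower bounds. Section V concludes, and the longer proofs are in the appendices.

## II. Problem Definition and Main Result

### A. Notation and conventions

The variables $X,Y,Z$ take values in finite alphabets. We delete symbols of probability zero, so that $P_X>0$, but $P_{XYZ}$ may have zeros. Let $d=|\mathcal X|$ and let $\tau$ be the smallest nonzero value of $P_{XYZ}$. Logarithms are natural and $0\log0=0$.

Operations on vectors in $\mathbb R^{\mathcal X}$ are componentwise, and $\mathbf 1$ is the all-ones vector. We write
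$$\langle\nu,p\rangle=\mathbb E[\nu(X)p(X)],\qquad |p|=\mathbb E|p(X)|,$$
$$p_{YZ}=\mathbb E[p(X)\mid Y,Z],\qquad p_Z=\mathbb E[p(X)\mid Z].$$
The simplex $\Delta=\{q\ge0:|q|=1\}$ consists of the densities with respect to $P_X$. The relative entropy between two of them is $\mathcal D(q\|q')=\mathbb E[q(X)\log(q(X)/q'(X))]$.

A function $\psi$ on $\mathbb R_{\ge0}^{\mathcal X}$ is *homogeneous* if $\psi(sp)=s\psi(p)$ for $s\ge0$. Every continuous function on $\Delta$ has a unique homogeneous extension, which is continuous.

### B. The Information Bottleneck with side information

An encoder $P_{U|X}$ produces $U$ from $X$ alone. The objective and its optimal value are
$$f(\lambda,P_{U|X})=\lambda I(Y;U|Z)-(1-\lambda)I(X;U|Z),\qquad V_\lambda=\max_{P_{U|X}}f(\lambda,P_{U|X}),$$
where the maximum is over all finite alphabets $\mathcal U$. The numbers $V_\lambda$ give the supporting lines of the relevance-rate region [2]. Since $V_\lambda=0$ for $\lambda\le1/2$, we fix $\lambda\in(1/2,1]$ and put
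$$a=\frac{2\lambda-1}{\lambda}\in(0,1].$$
A constant $Z$ gives the ordinary IB.

### C. The iterative algorithm and its initialization

Let $Q^{(n+1)}_{U|YZ}$ and $Q^{(n+1)}_{X|ZU}$ be the conditional distributions induced by $P^{(n)}_{U|X}P_{XYZ}$. Algorithm 1 of [2] computes
$$P^{(n+1)}_{U|X}=k_x\exp\Big\{a\sum_zP_{Z|X}\log Q^{(n+1)}_{X|ZU}+\sum_{y,z}P_{YZ|X}\log Q^{(n+1)}_{U|YZ}\Big\},\tag{1}$$
where $k_x$ normalizes over $u$ and zero entries remain zero. It also computes
$$F_\lambda^{(n+1)}=(2\lambda-1)\,\mathbb E\log\frac{Q^{(n+1)}_{X|ZU}}{P_{X|Z}}-\lambda\,\mathbb E\log\frac{P^{(n+1)}_{U|X}}{Q^{(n+1)}_{U|YZ}},\tag{2}$$
with expectations under $P^{(n+1)}_{U|X}P_{XYZ}$. We study the infinite sequence of iterates and discuss stopping in Section III-C.

**Definition 1.** Let $\xi$ be a random vector in $(0,\infty)^{\mathcal X}$ such that $\mathbb E\xi=\mathbf 1$, $\mathbb Ee^{s|\xi|}<\infty$ for some $s>0$, and the law of $\xi/|\xi|$ has support $\Delta$. The *random start of width $m$* is
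$$P^{(0)}_{U|X}(u|x)=\frac{\xi_u(x)}{\sum_{v=1}^m\xi_v(x)},\qquad u=1,\dots,m,$$
where $\xi_1,\dots,\xi_m$ are independent copies of $\xi$. The *lattice start of order $k$* has $\mathcal U=\{1,\dots,k\}^{\mathcal X}$ and $P^{(0)}_{U|X}(u|x)$ proportional to $u(x)$.

The conditions on $\xi$ do not depend on the source. They hold for independent coordinates that are uniform on $(0,2)$, or exponential with mean one. In the exponential case, the distributions $P^{(0)}_{U|X}(\cdot|x)$ are independent and uniform on the probability simplex. We call this the *Dirichlet start*.

**Theorem 1.** *Fix any $P_{XYZ}$, any $\lambda\in(1/2,1]$ and any $\xi$ as in Definition 1. There are constants $c,C>0$ and a sequence $\epsilon_n=o(1/n)$, none depending on $m$, with the following property. With probability at least $1-Ce^{-cm}$, iteration (1) from the random start of width $m$ satisfies:*

1. *Convergence of the values: $0\le V_\lambda-F_\lambda^{(n)}\le\epsilon_n$ for every $n\ge1$.*
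2. *Convergence of the encoders: $\sum_n\|P^{(n+1)}_{U|X}-P^{(n)}_{U|X}\|_1<\infty$, and the limit $P^{(\infty)}_{U|X}$ satisfies $f(\lambda,P^{(\infty)}_{U|X})=V_\lambda$.*

*Both conclusions also hold for the lattice start of every sufficiently large order $k$, with a sequence $\epsilon_n=o(1/n)$ independent of $k$.*

## III. Algorithm Analysis

We first rewrite the algorithm as a continuous map on a compact space that does not depend on $\mathcal U$. We then study the basin of attraction of the optimal value in that space.

### A. One step of the algorithm

Describe an encoder by its *columns* $p_u=P_{U|X}(u|\cdot)$, which sum to $\mathbf 1$. For $p\ge0$ define
$$\varphi(p)=\mathbb E\big[p_{YZ}\log p_{YZ}-a\,p_Z\log p_Z-(1-a)\,p(X)\log p(X)\big].$$
This function is continuous. It is homogeneous because its three coefficients sum to zero. Moreover,
$$\sum_u\varphi(p_u)=-H(U|YZ)+aH(U|Z)+(1-a)H(U|X)=\frac{f(\lambda,P_{U|X})}{\lambda}.\tag{3}$$

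When $p(x)>0$, put
$$g_p(x)=\mathbb E[\log p_{YZ}-a\log p_Z\mid X=x]-(1-a)\log p(x),$$
and put $g_p(x)=0$ otherwise. Then $\varphi(p)=\langle g_p,p\rangle$. Along a $C^1$ curve $p(t)$ of constant support, direct differentiation gives
$$\frac{d}{dt}\varphi(p)=\langle g_p,\dot p\rangle.\tag{4}$$

Let $Tp=p\,e^{g_p}$. Since $Q_{X|ZU}(x|z,u)=P_{X|Z}(x|z)\,p_u(x)/(p_u)_Z(z)$, the update (1) is
$$p_u^+=e^{-\nu}\,Tp_u,\qquad e^{\nu}=\sum_uTp_u.\tag{5}$$
Thus the letters interact only through the vector $\nu$. For arbitrary $\nu\in\mathbb R^{\mathcal X}$ and $q\in\Delta$, define
$$w_\nu(q)=|e^{-\nu}Tq|,\qquad S_\nu q=\frac{e^{-\nu}Tq}{w_\nu(q)},\qquad h_\nu(q)=\varphi(q)-\langle\nu,q\rangle.$$
One step moves the posterior density of a letter from $q$ to $S_\nu q$ and multiplies its probability by $w_\nu(q)$.

**Lemma 1.** *The following hold for every $\nu\in\mathbb R^{\mathcal X}$.*

1. *The map $T$ is continuous and homogeneous, and*
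$$\tau^2q^{1+a}\le Tq\le\tau^{-1}q^a\qquad(q\in\Delta).\tag{6}$$
*In particular, $T$ preserves supports, $w_\nu>0$, and $w_\nu(q)$ and $S_\nu q$ are jointly continuous in $(\nu,q)$.*
2. *For every $q\in\Delta$,*
$$h_\nu(q)+\mathcal D(q\|S_\nu q)=\log w_\nu(q)\le h_\nu(S_\nu q).\tag{7}$$
3. *The map $S_\nu:\Delta\to\Delta$ is onto.*

*Proof.* See Appendix A. ∎

The analysis also uses infinite alphabets. A *general encoder* is a measurable family of columns $p_u\ge0$ on a $\sigma$-finite measure space $(\mathcal U,\rho)$, with $\int p_u\,d\rho=\mathbf 1$. It is updated by (5), with an integral in place of the sum.

**Definition 2.** The *profile* of an encoder is the law $\mu$ of the posterior density $p_U/|p_U|$, where $U$ has distribution $|p_u|\rho(du)$. Equivalently,
$$\int\psi\,d\mu=\int\psi(p_u)\,\rho(du)$$
for every continuous homogeneous $\psi$.

Profiles belong to the set $\mathcal M$ of probability measures on $\Delta$ with mean $\mathbf 1$. We give $\mathcal M$ the weak topology, in which it is compact. Every $\mu\in\mathcal M$ is a profile: take $(\mathcal U,\rho)=(\Delta,\mu)$ and $p_u=u$. Define
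$$J(\mu)=\int\varphi\,d\mu,\qquad\nu_\mu=\log\int Tq\,\mu(dq),\qquad R(\mu)=\langle\nu_\mu,\mathbf 1\rangle-J(\mu).$$
By (6) and Jensen's inequality,
$$\tau^2\le e^{\nu_\mu}\le\tau^{-1}.\tag{8}$$
Hence $J$, $\nu_\mu$ and $R$ are continuous on $\mathcal M$.

Put $v^*=\max_{\mathcal M}J$. By Carathéodory's theorem, the vector $\int(q,\varphi(q))\,d\mu$ is matched by a finitely supported probability measure. Thus (3) gives $V_\lambda=\lambda v^*$.

The update sends the profile $\mu$ to the profile $A\mu$ given by
$$(A\mu)(E)=\int_{S_\nu^{-1}(E)}w_\nu\,d\mu,\qquad\nu=\nu_\mu.\tag{9}$$
For a run of the algorithm we write $\mu_n=A^n\mu_0$, $J_n=J(\mu_n)$, $R_n=R(\mu_n)$ and $\nu_n=\nu_{\mu_n}$.

**Lemma 2.** *The map $A:\mathcal M\to\mathcal M$ is continuous. The number $R_n$ is the relative entropy of the law of $(X,U)$ at step $n$ with respect to its law at step $n+1$, and*
$$J_n+R_n=\langle\nu_n,\mathbf 1\rangle\le J_{n+1}.\tag{10}$$
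*For a finite alphabet, $F_\lambda^{(n+1)}=\lambda\langle\nu_n,\mathbf 1\rangle$.*

*Proof.* For continuous homogeneous $\psi$ we have $\int\psi\,d(A\mu)=\int\psi(e^{-\nu_\mu}Tq)\,\mu(dq)$, which is continuous in $\mu$.

Write $\nu=\nu_n$. By (5),
$$\mathbb E\Big[p_u(X)\log\frac{p_u(X)}{p_u^+(X)}\Big]=\langle\nu,p_u\rangle-\varphi(p_u).$$
Integration over $u$ identifies $R_n$. Since $\int w_\nu\,d\mu_n=1$, (7) and Jensen's inequality give
$$J_{n+1}-\langle\nu,\mathbf 1\rangle=\int w_\nu(q)\,h_\nu(S_\nu q)\,\mu_n(dq)\ge\int w_\nu\log w_\nu\,d\mu_n\ge0.$$
Finally, (2) equals $\lambda\sum_u\mathbb E[p_u^+(X)\log(Tp_u(X)/p_u^+(X))]=\lambda\langle\nu,\mathbf 1\rangle$. ∎

### B. Convergence analysis

By (10), the quantity $R\ge0$ is a lower bound on the progress made in one step. We consider its smallest value on each level of the objective.

**Definition 3.** On the compact interval $\mathcal I=J(\mathcal M)$, let
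$$j(t)=\min\{R(\mu):\mu\in\mathcal M,\ J(\mu)=t\},\qquad\mathcal C=\{t\in\mathcal I:j(t)=0\}.$$

**Lemma 3.** *The set $\mathcal C$ is finite and contains $v^*$, and*
$$\int_{\mathcal I}\frac{dt}{\sqrt{j(t)}}<\infty.\tag{11}$$
*For each $v\in\mathcal C$ there is $\delta>0$ such that $j$ is positive and non-increasing on $\mathcal I\cap[v-\delta,v)$. In addition, for every $\nu$ the set $\mathcal C_\nu=\{h_\nu(q):S_\nu q=q\}$ is finite.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *For every general initial encoder,*
$$\sum_n\int|p_u^{(n+1)}-p_u^{(n)}|\,\rho(du)<\infty.$$
*The encoders converge in $L^1(\rho)$, their profiles converge to the profile $\mu_\infty$ of the limit, and $J(\mu_\infty)\in\mathcal C$.*

*Proof.* By (10), $J_n$ increases to some $v$, and $R_n\to0$. Any limit point of $(\mu_n)$ has $J=v$ and $R=0$, so $v\in\mathcal C$.

If $J_n=v$ for some $n$, then $R_k=0$ for all $k\ge n$. Otherwise, for large $n$, the value $J_n$ lies in the interval $[v-\delta,v)$ of Lemma 3. We then have $J_{n+1}-J_n\ge R_n\ge j(J_n)>0$, and therefore
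$$\sqrt{R_n}\le\frac{J_{n+1}-J_n}{\sqrt{j(J_n)}}\le\int_{J_n}^{J_{n+1}}\frac{dt}{\sqrt{j(t)}}.$$
In both cases $\sum_n\sqrt{R_n}<\infty$. Pinsker's inequality bounds the $L^1$ length of step $n$ by $\sqrt{2R_n}$, which proves the first claim. The $L^1$ limit is again an encoder.

A continuous homogeneous $\psi$ satisfies $|\psi(p)|\le|p|\max_\Delta|\psi|$. The generalized dominated convergence theorem, applied along almost everywhere convergent subsequences, now gives $\int\psi\,d\mu_n\to\int\psi\,d\mu_\infty$. ∎

**Theorem 2.** *The set*
$$\mathcal G=\{\mu\in\mathcal M:J(A^n\mu)\to v^*\}$$
*contains every profile with support $\Delta$. It is open and dense in $\mathcal M$.*

*Proof.* Let $\mu_0$ have support $\Delta$. Since $S_{\nu_n}$ is continuous and onto, the preimage of a nonempty open subset of $\Delta$ is nonempty and open. Since $w_{\nu_n}>0$, equation (9) shows by induction that every $\mu_n$ has support $\Delta$.

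By Lemma 4, $\nu_n$ converges to $\nu=\nu_{\mu_\infty}$. By (10), $\langle\nu,\mathbf 1\rangle=v$, where $v=\lim J_n$. Suppose that $v<v^*$. An optimal profile $\mu^*$ gives
$$\max_\Delta h_\nu\ge\int h_\nu\,d\mu^*=v^*-v>0.$$
Choose $b\in(0,\max h_\nu)$ outside the finite set $\mathcal C_\nu$, and let
$$\mathcal K=\{q\in\Delta:h_\nu(q)\ge b\}.$$
This set is compact and has nonempty interior in $\Delta$.

Every $q\in\mathcal K$ satisfies $h_\nu(S_\nu q)>b$. If $h_\nu(q)>b$, this is immediate from (7). If $h_\nu(q)=b$, then $S_\nu q\ne q$ by the choice of $b$, so the relative entropy in (7) is positive. Equation (7) also gives $w_\nu\ge e^b$ on $\mathcal K$.

By compactness and joint continuity, there is $n_0$ such that, for all $n\ge n_0$,
$$S_{\nu_n}(\mathcal K)\subseteq\mathcal K\qquad\text{and}\qquad w_{\nu_n}\ge e^{b/2}\ \text{ on }\mathcal K.$$
Then (9) gives $\mu_{n+1}(\mathcal K)\ge e^{b/2}\mu_n(\mathcal K)$ for all $n\ge n_0$. But $\mu_{n_0}(\mathcal K)>0$ and each $\mu_n$ is a probability measure. This contradiction proves $v=v^*$.

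For openness, use Lemma 3 to fix $\gamma>0$ such that $j$ is positive and non-increasing on $\mathcal I\cap[v^*-\gamma,v^*)$. By Lemma 4, no run has its limiting value in that interval. Since $J_n$ is non-decreasing,
$$\mathcal G=\bigcup_{N\ge0}\mathcal G_N,\qquad\mathcal G_N=\{\mu:J(A^N\mu)>v^*-\gamma\}.\tag{12}$$
Each $\mathcal G_N$ is open by Lemma 2.

For density, take $\xi$ as in Definition 1 and define $\mu_\xi\in\mathcal M$ by
$$\int\psi\,d\mu_\xi=\mathbb E\psi(\xi)\qquad\text{for continuous homogeneous }\psi.$$
This profile has support $\Delta$. So does $(1-s)\mu+s\mu_\xi$, for every $\mu\in\mathcal M$ and $s\in(0,1]$. ∎

The openness of $\mathcal G$ is what gives exact optimality with finitely many letters. Two further estimates supply the probability and the rate.

**Lemma 5.** *For every neighborhood $\mathcal O$ of $\mu_\xi$, there are $c,C>0$ such that the profile of the random start of width $m$ lies in $\mathcal O$ with probability at least $1-Ce^{-cm}$. The profiles of the lattice starts converge to $\mu_\xi$ for $\xi$ uniform on $(0,2)^{\mathcal X}$.*

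*Proof.* See Appendix C. ∎

**Lemma 6.** *There is a sequence $\eta_k=o(1/k)$, depending only on $P_{XYZ}$ and $\lambda$, such that $J(\mu)>v^*-\gamma$ implies $v^*-J(A^k\mu)\le\eta_k$ for all $k\ge0$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* By Theorem 2 and (12), $\mu_\xi\in\mathcal G_N$ for some $N$, which does not depend on $m$. By Lemma 5, the initial profile lies in the open set $\mathcal G_N$ with probability at least $1-Ce^{-cm}$. On this event, Lemmas 2 and 6 give
$$0\le V_\lambda-F_\lambda^{(n+1)}\le\lambda(v^*-J_n)\le\lambda\eta_{n-N}\qquad(n\ge N).$$
For $n<N$, the error is at most $\lambda$ times the length of $\mathcal I$. This proves claim 1. Claim 2 follows from Lemma 4 and $J_n\to v^*$.

For the lattice starts, take $\xi$ uniform on $(0,2)^{\mathcal X}$. By Lemma 5, their profiles lie in the corresponding $\mathcal G_N$ for all large $k$, and the same argument applies. ∎

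### C. Optimal solution and stopping rule

The stopping test in [2] is met after one step by a positive encoder under which $U$ is independent of $X$, even when $V_\lambda>0$. Without the hypotheses of [2], it therefore does not certify optimality. A valid bound comes from the envelope duality of [9], and the iteration makes this bound tight.

**Lemma 7.** *Every run on a finite alphabet satisfies*
$$0\le V_\lambda-F_\lambda^{(n+1)}\le\lambda\max_{q\in\Delta}h_{\nu_n}(q).$$
*The right-hand side tends to zero if and only if $\mu_0\in\mathcal G$.*

*Proof.* Integrating $h_{\nu_n}$ against an optimal profile gives the bound, and hence the "only if" statement.

The concave envelope of $\varphi$ on $\Delta$ has value $v^*$ at the relative interior point $\mathbf 1$. A supporting hyperplane there gives $\nu^*$ with $h_{\nu^*}\le0$ and $\langle\nu^*,\mathbf 1\rangle=v^*$. If $\mu_0\in\mathcal G$, then $\int h_{\nu^*}\,d\mu_\infty=0$, so $h_{\nu^*}(q)=0$ for $\mu_\infty$-almost every $q$.

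For such $q$, (7) forces $S_{\nu^*}q=q$ and $w_{\nu^*}(q)=1$, that is, $Tq=e^{\nu^*}q$. Integration gives $\nu_{\mu_\infty}=\nu^*$. Hence $\max h_{\nu_n}\to\max h_{\nu^*}=0$. ∎

Evaluating the bound is a non-convex problem in dimension $d-1$, whatever the width.

## IV. Applications and Examples

### A. One start for many sources and tradeoffs

A relevance-rate region is traced by varying $\lambda$, and in learning problems the source is an empirical distribution. For a prescribed accuracy, a single start and a single iteration count serve all these instances.

**Corollary 1.** *Fix the alphabets $\mathcal X,\mathcal Y,\mathcal Z$, the law of $\xi$, and numbers $\sigma\in(0,1/2)$ and $\epsilon>0$. There are $N,c,C>0$ such that, with probability at least $1-Ce^{-cm}$, one random start of width $m$ gives*
$$V_\lambda-F_\lambda^{(n)}\le\epsilon\qquad\text{for all }n>N,$$
*simultaneously for all sources with $\tau\ge\sigma$ and all $\lambda\in[1/2+\sigma,1]$.*

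*Proof.* The admissible pairs $\theta=(P_{XYZ},\lambda)$ form a compact set $\Theta$, on which the support of $P_{XYZ}$ is locally constant. Identify a profile with the functional $\psi\mapsto\int\psi(p_u)\,d\rho$ on continuous homogeneous functions. Then $\mathcal M$, its topology and $\mu_\xi$ do not depend on $\theta$.

The function $\varphi$ is jointly continuous in $(\theta,p)$. So is $T$, by the argument for claim 1 in Appendix A, since $\tau$ and $a$ are bounded away from zero. Thus $J$ and $A$ are jointly continuous in $(\theta,\mu)$, and $v^*$ is continuous in $\theta$. The sets
$$\{(\theta,\mu):v_\theta^*-J_\theta(A_\theta^N\mu)<\epsilon\}$$
are therefore open, and they increase with $N$. By Theorem 2, they cover the compact set $\Theta\times\{\mu_\xi\}$. Hence one of them contains $\Theta\times\mathcal O$ for some neighborhood $\mathcal O$ of $\mu_\xi$. Lemmas 2 and 5 finish the proof. ∎

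The condition $\tau\ge\sigma$ holds for every empirical distribution of at most $1/\sigma$ samples.

### B. A suboptimal attractor at every width

Let $X$ be uniform on $\{0,1\}$, let $Z$ be constant, and let $Y$ be binary with
$$P_{Y|X}(1|0)=0,\qquad P_{Y|X}(1|1)=\tfrac12.$$
Take $\lambda=5/7$, so that $a=3/5$. This choice exploits the known gap between squared maximal correlation and the strong data processing constant [15]. Let $\pi_m$ be the probability that $F_\lambda^{(n)}\not\to V_\lambda$ under the Dirichlet start of width $m$.

**Theorem 3.** *There are $c,C>0$ such that $9^{-m}\le\pi_m\le Ce^{-cm}$ for every $m\ge1$.*

*Proof.* The upper bound follows from Theorem 1.

For the lower bound, we first check that $V_\lambda>0$. The density $q=(2,0)$ has
$$\varphi(q)=\log\tfrac43-\tfrac25\log2>0,$$
because $(4/3)^5>4$. Also $\varphi(\mathbf 1)=0$ and $g_{\mathbf 1}=0$. The encoder with columns $sq$ and $\mathbf 1-sq$ therefore has $J=s\varphi(q)+O(s^2)$, which is positive for small $s>0$.

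Now put $\theta_u=\log(p_u(1)/p_u(0))$. For this source, the conditional mean of $p(X)$ is $p(1)$ given $Y=1$, and $(2p(0)+p(1))/3$ given $Y=0$. Thus (5) becomes
$$\theta_u^+=\Gamma(\theta_u)-\nu(1)+\nu(0),\qquad\Gamma(\theta)=\frac35\theta+\frac12\log\frac{3e^\theta}{2+e^\theta}.$$
For $|\theta|\le1/2$,
$$0<\Gamma'(\theta)=\frac35+\frac1{2+e^\theta}\le\kappa:=\frac35+\frac1{2+e^{-1/2}}<1.$$

Since $\sum_up_u(0)=\sum_up_u(1)$, we always have $\min_u\theta_u\le0\le\max_u\theta_u$. If the spread $\max_u\theta_u-\min_u\theta_u$ is at most $1/2$, then every $\theta_u$ lies in $[-1/2,1/2]$, and one step multiplies the spread by at most $\kappa$. By induction every $\theta_u$ tends to zero. Consequently $F_\lambda^{(n)}\to\lambda\varphi(\mathbf 1)=0<V_\lambda$.

The initial spread is at most $1/2$ whenever $|\log(\xi_u(1)/\xi_u(0))|\le1/4$ for all $u$. These $m$ events are independent, and each has probability $(e^{1/4}-1)/(e^{1/4}+1)>1/9$. ∎

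The exponential order in Theorem 1 is therefore optimal. On this source, no finite width gives global convergence almost surely.

### C. Widening versus restarting with many tasks

Let $Z$ be uniform on $\{1,\dots,L\}$. Let $(B,Y)$ be independent of $Z$ and distributed as the binary pair above. Put $X=(Z,B)$ and keep $\lambda=5/7$.

**Corollary 2.** *With $c,C$ as in Theorem 3, the Dirichlet start of width $m$ satisfies*
$$1-LCe^{-cm}\le\mathbb P\big(F_\lambda^{(n)}\to V_\lambda\big)\le\exp(-L\,9^{-m}).$$

*Proof.* The update at $x=(z,b)$ involves only the inputs $(z,0)$ and $(z,1)$, and coincides with the binary update. The run therefore consists of $L$ independent binary runs, and its objective is their average. It reaches the optimum exactly when all of them do, which has probability $(1-\pi_m)^L$. Apply Theorem 3. ∎

The least width that succeeds with probability at least $1/2$ is thus $\Theta(\log L)$. The remedy for local optima suggested in [2] is to restart and keep the best run. At a fixed width $m$, the expected number of runs needed on this source is at least $\exp(L\,9^{-m})$.

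## V. Conclusions

The iteration of [2] reaches the global optimum on every finite source when it starts from sufficiently many well-spread letters. No concavity, connectivity or uniqueness assumption is needed. For random starts, the failure probability decays exponentially in the width, and this order cannot be improved.

Our proof gives no explicit bound on the width or on the length of the initial transient. In view of [10], polynomial bounds on both should not be expected for all sources. Finding explicit bounds for structured sources remains open.

## Appendix A: Proof of Lemma 1

*Claim 1.* The vector $g_p$ is unchanged when $p$ is multiplied by a positive scalar, so $T$ is homogeneous. For $q\in\Delta$ with $q(x)>0$,
$$Tq(x)=q(x)^a\exp\mathbb E\Big[\log\frac{q_{YZ}}{q_Z^{\,a}}\,\Big|\,X=x\Big].\tag{13}$$
Whenever $P_{XYZ}(x,y,z)>0$, we have
$$\tau q(x)\le q_{YZ}(y,z)\le\tau^{-1},\qquad\tau q_{YZ}(y,z)\le q_Z(z)\le\tau^{-1}.$$
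It follows that
$$\tau^2q(x)\le\frac{q_{YZ}}{q_Z^{\,a}}\le\tau^{-a}q_{YZ}^{1-a}\le\tau^{-1}.$$
This proves (6), which is trivial at coordinates where $q(x)=0$.

The function $q\mapsto Tq(x)$ is continuous where $q(x)>0$, because all the logarithms in (13) have positive arguments. It is continuous where $q(x)=0$ by the upper bound in (6).

*Claim 2.* Write $q'=S_\nu q$ and $w=w_\nu(q)$. On the common support of $q$ and $q'$,
$$\log(q'/q)=g_q-\nu-\log w.\tag{14}$$
Pairing (14) with $q$ gives the equality in (7).

Let $D_X=\mathcal D(q'\|q)$. Let $D_{YZ}$ and $D_Z$ be the corresponding relative entropies after passing $q'P_X$ and $qP_X$ through $P_{YZ|X}$ and $P_{Z|X}$. The definitions give
$$\varphi(q')-\langle g_q,q'\rangle=D_{YZ}-aD_Z-(1-a)D_X.$$
Pairing (14) with $q'$ gives $\langle g_q-\nu,q'\rangle=\log w+D_X$. Adding these identities, we obtain
$$h_\nu(q')-\log w=D_{YZ}+a(D_X-D_Z),$$
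which is nonnegative by data processing.

*Claim 3.* We use the Knaster–Kuratowski–Mazurkiewicz lemma [16]. It states that closed sets $E_x\subseteq\Delta$, $x\in\mathcal X$, have a common point if every $q\in\Delta$ belongs to $E_x$ for some $x$ in its support.

Fix a target $\tilde q\in\Delta$ and put $E_x=\{q:S_\nu q(x)\ge\tilde q(x)\}$. These sets are closed. Since $S_\nu$ preserves supports,
$$\sum_{x\in\operatorname{supp}q}P_X(x)\,S_\nu q(x)=1\ge\sum_{x\in\operatorname{supp}q}P_X(x)\,\tilde q(x),$$
so the covering condition holds. A common point $q$ satisfies $S_\nu q\ge\tilde q$. Both sides lie in $\Delta$, so they are equal. ∎

## Appendix B: Proof of Lemma 3

Call a set or function *definable* if it can be described by a first-order formula over the reals using real constants, addition, multiplication, order and the exponential function. We use three standard facts.

- Every definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie [17]).
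- Every definable family of nonempty sets has a definable selection [18, Ch. 6].
- After finitely many points are removed from its domain, a definable real function on an interval is $C^1$ and monotone on each remaining interval [18, Chs. 3 and 7].

The maps $\varphi$, $T$, $S_\nu$ and $h_\nu$ are definable.

*Step 1: reduction to a fixed alphabet.* The mean of $\mu$ and the values $J(\mu)$ and $R(\mu)$ are determined by
$$\int\big(q,\,Tq,\,\varphi(q)\big)\,\mu(dq)\in\mathbb R^{2d+1}.$$
This vector lies in the convex hull of a compact set. By Carathéodory's theorem, it is matched by a probability measure with at most $k=2d+2$ atoms. Hence $j(t)$ is attained by an encoder with $k$ letters, with zero columns allowed.

It follows that $j$ is definable and that there is a definable choice of minimizing encoders $t\mapsto(p_u(t))_{u=1}^k$. Removing finitely many points from $\mathcal I$ leaves finitely many open intervals on which every entry $p_u(x)$ is $C^1$, monotone, and either positive or identically zero.

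*Step 2: an estimate along the minimizing curve.* Fix one of these intervals. All sums below run over the positive entries. With $\nu$ as in (5), put
$$\ell_u(x)=\log\frac{p_u^+(x)}{p_u(x)}=g_{p_u}(x)-\nu(x).$$
Differentiate $\sum_u\varphi(p_u(t))=t$, using (4) and $\sum_u\dot p_u=0$. This gives
$$1=\sum_{u,x}P_X(x)\,\dot p_u(x)\,\ell_u(x).\tag{15}$$

For every real $\ell$ we have $e^\ell-1-\ell\ge\ell^2/(2+|\ell|)$. This is clear for $\ell\ge0$, and for $\ell=-s<0$ it is equivalent to $\tanh(s/2)\le s/2$. The encoders $(p_u)$ and $(p_u^+)$ have the same support and are both normalized. Lemma 2 therefore gives
$$j(t)=\sum_{u,x}P_X(x)\,p_u(x)\big(e^{\ell_u(x)}-1-\ell_u(x)\big)\ge\sum_{u,x}P_X(x)\,\frac{p_u(x)\,\ell_u(x)^2}{2+|\ell_u(x)|}.\tag{16}$$

The numbers $\ell_u(x)$ need not be bounded, but they grow at most logarithmically. Since $p_u^+(x)\le1$, we have $e^{\ell_u(x)}\le1/p_u(x)$. By (6), (8) and $|p_u|\le1$,
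$$e^{\ell_u(x)}\ge\tau^3\Big(\frac{p_u(x)}{|p_u|}\Big)^a\ge\tau^3p_u(x).$$
Thus $|\ell_u(x)|\le-\log(\tau^3p_u(x))$. Define
$$\omega(s)=\sqrt{\frac{2-\log(\tau^3s)}{s}},$$
which is integrable on $(0,1]$. Applying the Cauchy–Schwarz inequality to (15), and using (16), we obtain
$$1\le\sqrt{j(t)}\,\Big(\sum_{u,x}P_X(x)\,\dot p_u(x)^2\,\omega(p_u(x))^2\Big)^{1/2}\le\sqrt{j(t)}\sum_{u,x}|\dot p_u(x)|\,\omega(p_u(x)).$$

In particular, $j>0$ on the interval. Each entry is monotone with values in $(0,1]$, so the integral of $j^{-1/2}$ over the interval is at most $kd\int_0^1\omega(s)\,ds$. Summing over the finitely many intervals proves (11). The set $\mathcal C$ is contained in the finite set of removed points.

*Step 3: behavior near a zero.* By (10), $J+R\le v^*$ on $\mathcal M$, so $v^*\in\mathcal C$.

Let $v\in\mathcal C$. The monotonicity claim is vacuous if $v=\min\mathcal I$. Otherwise, choose $\mu$ with $J(\mu)=v$ and $R(\mu)=0$, and choose $\mu'$ with $J(\mu')<v$. On the segment joining them, $J$ is affine and $R$ is continuous. Hence $j(t)\to0$ as $t\uparrow v$. On some interval $[v-\delta,v)$, the definable function $j$ is positive and monotone, so it must be non-increasing there.

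*Step 4: the sets $\mathcal C_\nu$.* Each $\mathcal C_\nu$ is definable. If it were infinite, it would contain an interval. On a smaller interval we could then select a $C^1$ curve $q(t)$ of constant support with $S_\nu q(t)=q(t)$ and $h_\nu(q(t))=t$.

By (14), $g_q-\nu$ equals the scalar $\log w_\nu(q)$ on the support of a fixed point $q$. Then (4) and $|q(t)|=1$ give
$$1=\langle g_q-\nu,\dot q\rangle=\log w_\nu(q)\,\langle\mathbf 1,\dot q\rangle=0,$$
a contradiction. ∎

## Appendix C: Proof of Lemma 5

There are continuous homogeneous functions $\psi_1,\dots,\psi_r$ and a number $\epsilon>0$ such that $\mathcal O$ contains every $\mu\in\mathcal M$ with
$$\max_i\Big|\int\psi_i\,d\mu-\mathbb E\psi_i(\xi)\Big|<\epsilon.$$
Let $\bar\xi=m^{-1}\sum_u\xi_u$. The profile $\mu_0$ of the random start satisfies
$$\int\psi_i\,d\mu_0=\frac1m\sum_u\psi_i(\xi_u/\bar\xi).$$

By uniform continuity, there is $\delta\in(0,1/2)$ such that $|\psi_i(q/b)-\psi_i(q)|\le\epsilon/4$ for all $i$, all $q\in\Delta$ and all vectors $b$ with $\|b-\mathbf 1\|_\infty\le\delta$. If $\|\bar\xi-\mathbf 1\|_\infty\le\delta$, homogeneity gives
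$$\Big|\int\psi_i\,d\mu_0-\frac1m\sum_u\psi_i(\xi_u)\Big|\le\frac\epsilon4|\bar\xi|\le\frac\epsilon2.$$

Thus $\mu_0\notin\mathcal O$ only if a coordinate of $\bar\xi$ differs from $1$ by more than $\delta$, or one of the averages $m^{-1}\sum_u\psi_i(\xi_u)$ differs from its mean by at least $\epsilon/2$. These are $d+r$ averages of independent, identically distributed variables, each bounded in absolute value by a constant multiple of $|\xi_u|$. Their moment generating functions are finite near zero. Chernoff's bound and a union bound give the probability estimate.

For the lattice start of order $k$,
$$\int\psi\,d\mu_0=k^{-d}\sum_{u\in\{1,\dots,k\}^{\mathcal X}}\psi\Big(\frac{2u}{k+1}\Big).$$
These Riemann sums converge to the average of $\psi$ over $(0,2)^{\mathcal X}$. ∎

## Appendix D: Convergence Rate

We prove Lemma 6. Put
$$\Psi(s)=\int_{\mathcal I\cap[v^*-s,\,v^*]}\frac{dt}{\sqrt{j(t)}},\qquad e_k=v^*-J(A^k\mu).$$
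The function $\Psi$ is non-decreasing, and $\Psi(s)\to0$ as $s\downarrow0$ by (11). The sequence $e_k$ is non-increasing, and $e_0<\gamma$.

If $e_k>0$, the monotonicity of $j$ gives $\Psi(e_k)\ge e_k/\sqrt{j(v^*-e_k)}$. By (10),
$$e_k-e_{k+1}\ge j(v^*-e_k)\ge\frac{e_k^2}{\Psi(e_k)^2}.$$
Hence $1/e_{k+1}-1/e_k\ge\Psi(e_k)^{-2}$ whenever $e_{k+1}>0$. Summation gives
$$e_{l+k}\le\frac{\Psi(e_l)^2}{k}\qquad(l\ge0,\ k\ge1),$$
and this inequality is trivial if $e_{l+k}=0$. Applying it first with $l=0$ and then with $l=k$, we find
$$e_{2k+1}\le e_{2k}\le\frac1k\,\Psi\Big(\frac{\Psi(\gamma)^2}{k}\Big)^2.$$
The right-hand side is $o(1/k)$ and does not depend on $\mu$. Take it as $\eta_{2k}=\eta_{2k+1}$, and set $\eta_0=\eta_1=\gamma$. ∎
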